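# Matching Error Bounds and Explicit Consistency Conditions for SVDQuartets under the Coalescent with a Molecular Clock

Claude

*Autonomous unpublished manuscript*

**Abstract–** SVDQuartets is known to be statistically consistent for generic parameters of the multispecies coalescent, that is, outside an unspecified set of measure zero. We strengthen this result in three ways, assuming a molecular clock and a general time-reversible (GTR) substitution model. First, for four taxa and independent sites with pattern probabilities bounded below, we prove upper and lower bounds on the error probability that determine the required number of sites up to a constant factor. Second, we prove consistency at every choice of positive branch lengths in three settings: symmetric quartets; any tree under the Tamura–Nei model with transitions at least as fast as transversions; and any tree under GTR with a single rate and sufficiently small, comparable population sizes. The first two settings allow arbitrary rate variation across sites. In the last two, with depth and population sizes in fixed ranges, $O(f^{-2}\log M)$ loci suffice for $M$ species with shortest internal edge $f$. For other asymmetric quartets with finitely many rate classes and one population size per edge, at most finitely many root ages are exceptional once the other parameters are fixed. Third, for symmetric quartets with a single rate and a common population size, we determine the order of the efficiency of SVDQuartets relative to maximum likelihood. As the pendant edges lengthen, SVDQuartets needs at least the square of the number of independent sites that maximum likelihood needs, up to a constant factor.

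---

SVDQuartets (Chifman and Kubatko, 2014) resolves each set of four species by asking which of three matrices of site pattern frequencies is closest to having rank 10. Wascher and Kubatko (2018, Theorem 0.4) proved that this rule is consistent, and showed that the scores it compares converge at rate $N^{-1/2}$ in the number of sites $N$. The revised version of their paper (2021) extends the consistency theorem to multilocus data.

Two questions remain after that theorem. The first concerns its scope. The proof needs the matrix of an incorrect split to have rank greater than 10, which Chifman and Kubatko (2015) established for generic parameters. Allman et al. (2023, Theorem 3.5) extended consistency to a much wider class of models, again for generic parameters. Such results do not say whether the method is consistent on a given tree, or how many sites it needs there. Guarantees without genericity are available for distance methods (Dasarathy et al., 2015; Allman et al., 2019), but they rest on pairwise frequencies.

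The second question concerns efficiency. Shi and Yang (2018) suggested that site pattern methods are less efficient than likelihood methods, and Zhu and Yang (2021) compared several estimators for three species. Wascher and Kubatko (2018) argued from their convergence rate and from simulations that SVDQuartets loses only a modest constant factor to maximum likelihood (ML). A rigorous comparison requires a lower bound on the error probability of SVDQuartets, and we know of none.

Here we address both questions. Theorem 0.3 bounds the error probability from both sides in terms of one population quantity. Theorem 0.6 shows that this quantity is positive at every choice of branch lengths in three explicit settings. Theorem 0.11 finds its order for a family of symmetric trees, on which the loss relative to ML is unbounded. Theorem 0.13 treats multilocus data and larger trees. We first describe the model.

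The species tree is rooted, binary and ultrametric, with positive edge lengths in mutation units, and one lineage is sampled per species. Each pair of lineages in a population coalesces at rate $2/\theta$. The size $\theta$ may differ among edges and may be a step function of time, with values in $[\theta_-,\theta_+]\subset(0,\infty)$. The model is thus closed under passing to a subset of the species.

A site evolves on its gene tree under the rate matrix $rQ$. The rate $r\ge0$ is independent of the gene tree and has a law $\mu$ with $\mu(\{0\})<1$. The matrix $Q$ has positive off-diagonal entries and is reversible with stationary distribution $\pi$. We write $S_t=e^{tQ}$. Let $\phi_0=1,\phi_1,\phi_2,\phi_3$ be eigenfunctions of $-Q$, orthonormal in $L^2(\pi)$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\lambda_3$.

A four-taxon tree is either *symmetric*, $((1,2),(3,4))$, or *asymmetric*, $(((1,2),3),4)$ with speciation times $\tau_1<\tau_2<\tau_3$. In both cases $12|34$ is the valid split. Let $P$ be the $4\times4\times4\times4$ array giving the law of the leaf states $X_1,\dots,X_4$. All its entries are positive. We write $P^{(ab)}$ for $P$ with taxa $a$ and $b$ exchanged. The norm $\|\cdot\|$ is the Euclidean norm of the entries.

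For an array $X$, let $A(X)$ be the $16\times16$ flattening with rows $(i_1,i_2)$ and columns $(i_3,i_4)$. Let $B(X)$ be the flattening with rows $(i_1,i_3)$ and columns $(i_2,i_4)$. We identify vectors in $\mathbb R^{16}$ with $4\times4$ matrices, or with functions of two states, so that

$$u^TB(P)v=\mathbb E[u(X_1,X_3)\,v(X_2,X_4)].$$

The score of a flattening $F$ with singular values $\sigma_1\ge\dots\ge\sigma_{16}$ is

$$s(F)=\Big(\sum_{k=11}^{16}\sigma_k^2\Big)^{1/2}.$$

This is the distance from $F$ to the matrices of rank at most 10, so $s$ is 1-Lipschitz. SVDQuartets returns the split whose empirical flattening has the least score. Ties are broken uniformly at random.

The two lineages of a cherry are exchangeable, so $P=P^{(12)}$ (Chifman and Kubatko, 2015). Hence $A(P)$ has at most 10 distinct rows and has score zero. The two invalid splits have the same score,

$$\gamma=s(B(P)).$$

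Finally, let $\mathcal C$ be the event that a coalescence occurs in a population ancestral to exactly two of the four species, and put $p=\mathbb P(\mathcal C)$. Then $p=1-e^{-x}$, where $x$ is the length in coalescent units of the internal edge of the unrooted quartet. If $\mathcal C$ fails, lineages 1, 2 and 3 reach a common population before any coalescence. Therefore

$$P=(1-p)P^0+pP^1,\qquad P^0=(P^0)^{(13)},\tag{1}$$

where $P^1$ and $P^0$ are the laws conditional on $\mathcal C$ and on its complement. Since $B(P^0)$ has rank at most 10, we have $\gamma\le p$.

## Coalescent Independent Sites

In this section the data are $N$ independent draws from $P$, with empirical frequencies $\hat P$. We let $m>0$ be a lower bound on the entries of $P$. The probabilities that the two methods return an invalid split are $e_{\rm SVD}(N)$ and $e_{\rm ML}(N)$. The *sample complexity* $N_{\rm SVD}(\epsilon)$ is the least $N$ such that $e_{\rm SVD}(n)\le\epsilon$ for all $n\ge N$, and $N_{\rm ML}(\epsilon)$ is defined likewise.

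### Error Probability for Maximum Likelihood

We begin with a standard concentration bound, stated so that it also covers multilocus data.

**Lemma 0.1.** *Let $Z_1,\dots,Z_N$ be independent random probability vectors with mean $P$. Let $\hat P=\sum_i w_iZ_i$, where the fixed weights $w_i\ge0$ sum to one, and put $N_w=1/\sum_iw_i^2$. Then $\mathbb E\|\hat P-P\|^2\le1/N_w$, and for $x\ge0$,*

$$\mathbb P(\|\hat P-P\|\ge x)\le\exp(1-N_wx^2/2).$$

*Proof.* The first claim follows from independence and $\|Z_i\|\le1$. Changing $Z_i$ changes $\|\hat P-P\|$ by at most $\sqrt2w_i$. The bounded differences inequality (McDiarmid, 1989) therefore gives the bound $\exp(-(\sqrt{N_w}\,x-1)_+^2)$. Now use $(a-1)_+^2\ge a^2/2-1$. □

We also need a change of measure. Let $P'$ be another pattern distribution. The likelihood ratio of $N$ sites has second moment at most $(1+\|P'-P\|^2/m)^N$ under $P$. By the Cauchy–Schwarz inequality, every event $G$ satisfies

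$$\mathbb P_{P'}(G)^2\le\mathbb P_P(G)\exp\big(N\|P'-P\|^2/m\big).\tag{2}$$

ML may be carried out over any subfamily of our model that contains the truth and is closed under relabeling the taxa. It returns the split with the greatest supremum of the likelihood, with ties broken uniformly. The next theorem is our benchmark. Its positivity statement uses the familiar pairwise comparison, as in Allman et al. (2019).

**Theorem 0.2 (Error of ML).** *Let $\Delta=\min_{b=3,4}\|P-P^{(1b)}\|$. Then $\Delta>0$, and*

$$\tfrac14\exp(-N\Delta^2/m)\le e_{\rm ML}(N)\le\exp(1-mN\Delta^2/32).$$

*The lower bound holds for every method that treats the taxon labels symmetrically.*

*Proof.* Let $d_{ab}$ be $r$ times the gene tree distance between $a$ and $b$. Then $\mathbb E[\phi_1(X_a)\phi_1(X_b)]=\mathbb Ee^{-\lambda_1d_{ab}}$. For $b=3,4$, lineages 1 and 2 have a positive probability of coalescing before they share a population with $b$. If they do not, their coalescence time has the same law as that of 2 and $b$. Thus $\mathbb Ee^{-\lambda_1d_{12}}>\mathbb Ee^{-\lambda_1d_{2b}}$, and $\Delta>0$.

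A tree whose split is not $12|34$ has a cherry $\{a,b\}$ with $a\in\{1,2\}$ and $b\in\{3,4\}$. Its pattern distribution $P'$ is invariant under exchanging $a$ and $b$. Hence $2\|P-P'\|\ge\|P-P^{(ab)}\|\ge\Delta$, where we used $P=P^{(12)}$ if $a=2$. If ML errs, the Kullback–Leibler divergences satisfy

$$\inf_{P'}KL(\hat P\,\|\,P')\le KL(\hat P\,\|\,P)\le\|\hat P-P\|^2/m.$$

Pinsker's inequality then gives $\Delta/2\le(1+\sqrt{2/m})\|\hat P-P\|\le2m^{-1/2}\|\hat P-P\|$. Lemma 0.1 yields the upper bound.

For the lower bound, take $P'=P^{(1b)}$ attaining $\Delta$. Its valid split is not $12|34$. A label-symmetric method has the same error probability $e$ under $P$ and $P'$. Applying (2) to the event that it returns the split of $P'$ gives $(1-e)^2\le e\exp(N\Delta^2/m)$, which implies the claim. □

### Error Probability for SVDQuartets

For SVDQuartets, the role of $\Delta$ is played by $\gamma$.

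**Theorem 0.3 (Error of SVDQuartets).** *There is a constant $C$, depending only on $m$, such that for all $N\ge1$,*

$$\exp\big(-C(1+N\gamma^2)\big)\le e_{\rm SVD}(N)\le\exp(1-N\gamma^2/8).$$

The upper bound is routine, and bounds of this kind are known for other quartet tests based on flattenings (Ishteva et al., 2013). The difficulty in the lower bound is that noise of order $\gamma$ might affect the invalid scores at least as much as the valid one. The next lemma supplies a perturbation of that order which reverses their ranking. Its proof uses a theorem of Flanders (1962): a linear space of real $d\times d$ matrices, all of rank at most $k$, has dimension at most $dk$.

**Lemma 0.4.** *There is an absolute constant $K$ with the following property. Let $X$ be a real array with $X=X^{(12)}$, and let $\delta>0$ satisfy $s(B(X))\le\delta$. Then some array $E$ with $\|E\|\le K\delta$ satisfies*

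$$s(A(X+E))\ge s(B(X+E))+\delta.$$

*Proof.* By homogeneity we may take $\delta=1$. If the lemma fails, there are arrays $X_n$ satisfying the hypotheses for which no $E$ of norm at most $n$ works. Pass to a subsequence along which the singular vectors of $A(X_n)$ and $B(X_n)$ converge, and each singular value converges in $[0,\infty]$. Let $a$ and $b$ be the numbers of infinite limits for $A$ and $B$. Both are at most 10.

Let $L$ and $R$ be the spans of the last $16-a$ limiting left and right singular vectors of $A(X_n)$. Let $A_\infty$ be the diagonal matrix of finite limiting singular values. For a fixed array $E$, let $A_E$ be the restriction of the bilinear form $A(E)$ to $L\times R$, written in these bases. Define $L',R',B_\infty,B_E$ in the same way for $B$. The columns of $A(X_n)$ are symmetric matrices, so $L$ contains the six-dimensional space $\mathcal A$ of antisymmetric matrices.

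Write $A(X_n+E)$ in the singular bases of $A(X_n)$. The inverse of its leading $a\times a$ block tends to zero, and the other blocks converge. Block elimination therefore makes it block diagonal using matrices that tend to the identity. It follows that its last $16-a$ singular values converge to those of $A_\infty+A_E$. The same reasoning applies to $B$.

It is now enough to find $E$ with

$$\operatorname{rank}A_E\ge11-a,\qquad\operatorname{rank}B_E\le10-b.\tag{3}$$

Indeed, for $y>0$ we then have

$$\lim_ns(A(X_n+yE))\ge y\,\sigma_{11-a}(A_E)-\|A_\infty\|,\qquad\lim_ns(B(X_n+yE))\le\|B_\infty\|.$$

For a large fixed $y$, the perturbation $yE$ works for all large $n$, a contradiction.

*Case $b=10$.* The arrays with $B_E=0$ form the orthogonal complement of $L'\otimes R'$, which has codimension 36. With $d=16-a$, their images $A_E$ form a space of $d\times d$ matrices of dimension at least $d^2-36$. Suppose that all these matrices have rank at most $10-a=d-6$. Flanders' theorem gives $d^2-36\le d(d-6)$, so $d=6$. Then $L=\mathcal A$, and $B_E=0$ implies $A_E=0$. Comparing dimensions shows that $L'\otimes R'=\mathcal A\otimes R$ as spaces of arrays.

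Take nonzero $u\in L'$ and $v\in R'$. The array $u_{ik}v_{jl}$ must be antisymmetric in $(i,j)$. Choosing nonzero columns $k$ of $u$ and $l$ of $v$ produces an antisymmetric matrix of rank one, which is impossible. Thus (3) holds for some $E$.

*Case $b\le9$.* Take $E_{ijkl}=\mathbf 1\{i=k\}\,Y_{jl}$ with $Y$ invertible. Then $B(E)$ has rank one, so the second condition in (3) holds. The form $A(E)$ is $(u,v)\mapsto\langle uY,v\rangle$, whence

$$\operatorname{rank}A_E=\dim(LY+R^\perp)-a.$$

If $a\le5$, then $\dim LY\ge11$ and we are done. Otherwise choose a five-dimensional space $W\subset R^\perp$. It suffices to choose $Y$ with $\mathcal AY\cap W=\{0\}$. Equivalently, we need an invertible $Z=Y^{-1}$ such that $wZ\notin\mathcal A$ for every unit vector $w\in W$.

This is automatic when $w$ has rank one. When $w$ has rank $k\ge2$, the map $Z\mapsto wZ$ has a $4k$-dimensional image, whose antisymmetric members form a space of dimension $\binom k2$. So $wZ\in\mathcal A$ imposes $4k-\binom k2\ge7$ independent linear conditions on $Z$. As $w$ ranges over a four-dimensional sphere, the excluded matrices $Z$ fill a semialgebraic set of dimension at most $4+9<16$. A suitable $Z$ therefore exists. □

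*Proof of Theorem 0.3.* If the method errs, the Lipschitz property gives $\|\hat P-P\|\ge\gamma-\|\hat P-P\|$. The upper bound follows from Lemma 0.1.

For the lower bound put $\delta=\gamma+8/\sqrt N$, so that $64\le N\delta^2\le2N\gamma^2+128$.

Suppose first that $K\delta\le m/2$. Apply Lemma 0.4 to $P$, and let $t$ be the sum of the entries of $E$. Then $|t|\le16K\delta\le1/32$, because $m\le1/256$. The array $P'=(P+E)/(1+t)$ is a probability distribution, and

$$\|P'-P\|\le18K\delta,\qquad s(A(P'))-s(B(P'))\ge\delta/2.$$

The method does not return $12|34$ when $\|\hat P-P'\|<\delta/4$. Under $P'$ this event has probability at least $1-16/(N\delta^2)\ge3/4$. By (2),

$$e_{\rm SVD}(N)\ge\tfrac9{16}\exp(-324K^2N\delta^2/m).$$

Suppose instead that $K\delta>m/2$. With probability at least $m^N$ all sites show the same pattern, and then all three scores vanish. Hence $e_{\rm SVD}(N)\ge\frac23m^N$, while $N\le4K^2N\delta^2/m^2$. In both cases the stated bound follows. □

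**Corollary 0.5.** *SVDQuartets is consistent at $P$ if and only if $\gamma>0$. If $\gamma>0$ and $\epsilon\le\epsilon_0(m)$, then*

$$N_{\rm SVD}(\epsilon)\asymp\gamma^{-2}\log(1/\epsilon),\qquad N_{\rm ML}(\epsilon)\asymp\Delta^{-2}\log(1/\epsilon),$$

*where $\asymp$ denotes equality up to factors depending only on $m$.*

### Consistency of SVDQuartets without Genericity

We next bound $\gamma$ from below. Put $\mathsf R=\{A,G\}$ and $\mathsf Y=\{C,T\}$. In the TN93 model (Tamura and Nei, 1993), the rate $Q_{ab}$ is $\alpha_{\mathsf R}\pi_b$ within $\mathsf R$, $\alpha_{\mathsf Y}\pi_b$ within $\mathsf Y$, and $\beta\pi_b$ between the two classes. The condition $\alpha_{\mathsf R},\alpha_{\mathsf Y}\ge\beta$ says that transitions are at least as fast as transversions. It covers JC69 and F81, and also K80 and HKY85 with rate ratio at least one.

**Theorem 0.6 (Consistency).** *For each $Q$ there is $\eta(Q)>0$ such that the following holds. Consider a four-taxon species tree with root age at most $H$, and assume one of these conditions:*

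*(a) the tree is symmetric;*

*(b) $Q$ is a TN93 matrix with $\alpha_{\mathsf R},\alpha_{\mathsf Y}\ge\beta$;*

*(c) $r\equiv1$ and $\theta_+^2\le\eta(Q)\,\theta_-$.*

*Then $cp\le\gamma\le p$, where $c>0$ depends only on $Q,\mu,H,\theta_-,\theta_+$. In particular, SVDQuartets is consistent at every choice of branch lengths.*

*(d) Suppose instead that the tree is asymmetric, $Q$ is arbitrary, $\mu$ has finite support, and each edge has a constant population size. With all other parameters fixed, SVDQuartets is consistent for all but finitely many $\tau_3>\tau_2$.*

Parts (a) and (d) together apply to the whole model of Chifman and Kubatko (2015), including discrete gamma rates and invariable sites.

The proof takes the rest of this subsection. We fix an interval $[r_0,r_1]\subset(0,\infty)$ of positive $\mu$-probability, and we let $c$ denote positive constants that may change from line to line.

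For the symmetric tree we use the classical allele frequency description of the coalescent (see Ethier and Kurtz, 1986, Chapter 10). Fix $r$, and start $n$ lineages in the root population at the age of the root. The laws of their states are exchangeable and consistent in $n$, so they define an infinite exchangeable sequence $Y_1,Y_2,\dots$. By de Finetti's theorem there is a random probability row vector $z$, given which the $Y_i$ are independent with law $z$.

**Lemma 0.7.** *(i) There is $c=c(Q,r_0,r_1,\theta_-,\theta_+)>0$ such that $\mathbb E[z_a(z\cdot g)^2]\ge c\|g\|^2$ for every state $a$, every $g\in\mathbb R^4$ and every $r\in[r_0,r_1]$.*

*(ii) If $r>0$ and the root population has constant size, then a polynomial that vanishes almost surely at $z$ vanishes on the whole simplex.*

*Proof.* (i) The waiting time $T$ for two lineages to coalesce is stochastically at most an exponential variable of mean $\theta_+/2$. Therefore

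$$\mathbb E(z\cdot g)^2=\mathbb E[g(Y_1)g(Y_2)]=\sum_i\langle g,\phi_i\rangle_\pi^2\,\mathbb Ee^{-2r\lambda_iT}\ge c_1\|g\|^2$$

for a constant $c_1>0$.

Put $\rho=2\max_b|Q_{bb}|$. Generate substitutions by Poisson marks of rate $r\rho$, each applying the kernel $I+Q/\rho$. All entries of this kernel are at least some $\varepsilon>0$. We may thus regard each mark, independently with probability $\varepsilon$, as resetting the state to $a$.

Follow $n$ lineages backward, discarding a lineage when it meets a mark. Every mark or coalescence lowers the number of lineages by one. If one of the marks met is a reset, some $Y_i$ equals $a$. Hence

$$\mathbb E(1-z_a)^n=\mathbb P(Y_1,\dots,Y_n\ne a)\le\prod_{k=1}^n\Big(1-\frac{\varepsilon r\rho}{r\rho+(k-1)/\theta_-}\Big).$$

The product tends to zero uniformly in $r\ge r_0$. In particular $z_a>0$ almost surely. For $n\ge2$ we have $\mathbb P(z_a\le1/n)\le4\,\mathbb E(1-z_a)^n$. Choose $n$ to make this at most $c_1/2$. Since $|z\cdot g|\le\|g\|$, we obtain $\mathbb E[z_a(z\cdot g)^2]\ge c_1\|g\|^2/(2n)$.

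(ii) Consider the Wright–Fisher generator

$$\mathcal L=r\sum_a(zQ)_a\partial_a+\frac1\theta\sum_{a,b}z_a(\mathbf 1\{a=b\}-z_b)\partial_a\partial_b.$$

We have $\mathbb E\mathcal Lq(z)=0$ for every polynomial $q$. For $q=\prod_i(z\cdot g_i)$, this is the recursion for $\mathbb E\prod_ig_i(Y_i)$ obtained by conditioning on the first mark or coalescence. Such products span the polynomials.

Suppose that $q(z)=0$ almost surely. Then

$$0=\mathbb E\mathcal L(q^2)=\frac2\theta\sum_{a<b}\mathbb E\big[z_az_b(\partial_aq-\partial_bq)^2\big].$$

All coordinates of $z$ are positive, so each $\partial_aq-\partial_bq$ vanishes almost surely. By induction on the degree, these derivatives vanish on the simplex. Thus $q$ is constant there, and the constant is zero. □

Allman et al. (2019) used positive definiteness of pairwise frequency matrices to handle mixtures. We show that the invalid flattening of a symmetric tree has the same property. Let $\tau$ be the root age. Let $p_1$ and $p_2$ be the probabilities that the pairs $\{1,2\}$ and $\{3,4\}$ coalesce below the root. Label the taxa so that $p_1\ge p_2$, which gives $p_1\ge p/2$. We allow $p_2=0$, meaning that species 3 and 4 attach directly to the root.

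**Lemma 0.8.** *For a symmetric tree and a fixed rate $r$, the matrix $B(P)$ is symmetric. Given $u$, put $\tilde u=S_{r\tau}uS_{r\tau}^T$, with rows $\tilde u_a$. Then*

$$u^TB(P)u\ge\max\Big\{\mathbb E(z\tilde uz^T)^2,\ \ p_1\sum_a\mathbb E[z_a(z\cdot\tilde u_a)^2]\Big\}.\tag{4}$$

*Proof.* Given $z$, the pairs $(X_1,X_2)$ and $(X_3,X_4)$ are independent. Write their conditional laws as $4\times4$ matrices $G$ and $G'$, so that $B(P)=\mathbb E[G\otimes G']$. We have

$$G=(1-p_1)S_{r\tau}^Tz^TzS_{r\tau}+\int S_{rt}^T\operatorname{diag}(zS_{r(\tau-t)})S_{rt}\,\nu(dt),$$

where $\nu$, of mass $p_1$, describes the age of a coalescence below the root. A similar formula holds for $G'$.

Write $\succeq$ for the positive semidefinite order. Jensen's inequality gives $\operatorname{diag}(zS)\succeq S^T\operatorname{diag}(z)S$ for every stochastic matrix $S$, and also $\operatorname{diag}(z)\succeq z^Tz$. It follows that

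$$G,\,G'\succeq S_{r\tau}^Tz^TzS_{r\tau},\qquad G\succeq p_1S_{r\tau}^T\operatorname{diag}(z)S_{r\tau}.$$

Kronecker products of positive semidefinite matrices preserve this order, which proves (4). □

For the asymmetric tree, $B(P)$ need not be symmetric. Under TN93 we can instead exhibit an $11\times11$ minor whose sign is fixed.

**Lemma 0.9.** *For an asymmetric tree satisfying (b), $\sigma_{11}(B(P))\ge cp$.*

*Proof.* The matrix $-Q$ has a mean-zero eigenfunction $\psi$ that is constant on each of $\mathsf R$ and $\mathsf Y$, with eigenvalue $\beta$. It also has mean-zero eigenfunctions $\chi_{\mathsf R}$ and $\chi_{\mathsf Y}$, supported on $\mathsf R$ and $\mathsf Y$, which we normalize in $L^2(\pi)$. Their eigenvalues are $\pi_{\mathsf R}\alpha_{\mathsf R}+\pi_{\mathsf Y}\beta$ and $\pi_{\mathsf Y}\alpha_{\mathsf Y}+\pi_{\mathsf R}\beta$, and both are at least $\beta$.

Write $g\wedge g'=g\otimes g'-g'\otimes g$. Restrict the bilinear form $B(P)$ to the following rows and columns. The third line is used twice, for $\chi=\chi_{\mathsf R}$ and for $\chi=\chi_{\mathsf Y}$.

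| Block | Rows, functions of $(X_1,X_3)$ | Columns, functions of $(X_2,X_4)$ |
|---|---|---|
| I | $1\otimes1$ | $1\otimes1$ |
| II | $1\otimes\psi,\ \psi\wedge1$ | $1\otimes\psi,\ \psi\otimes1$ |
| III | $1\otimes\chi,\ \chi\wedge1,\ \chi\wedge\psi$ | $1\otimes\chi,\ \chi\otimes1,\ \psi\otimes\chi$ |
| IV | $\chi_{\mathsf R}\otimes\chi_{\mathsf Y},\ \chi_{\mathsf R}\wedge\chi_{\mathsf Y}$ | $\chi_{\mathsf R}\otimes\chi_{\mathsf Y},\ \chi_{\mathsf Y}\otimes\chi_{\mathsf R}$ |

There are 11 linearly independent rows and 11 linearly independent columns.

The functions constant on $\mathsf R$ are closed under multiplication and under $S_t$. Multiplying $\chi_{\mathsf R}$ by such a function, or applying $S_t$ to it, gives a multiple of $\chi_{\mathsf R}$. Computing from the leaves to the root, we see that a product with exactly one factor $\chi_{\mathsf R}$, and other factors among $1,\psi,\chi_{\mathsf Y}$, has mean zero. The same holds with $\mathsf R$ and $\mathsf Y$ exchanged. Together with $\mathbb E\psi(X_i)=0$, this shows that the restricted matrix is block diagonal.

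By (1), each antisymmetric row equals $p$ times its value conditional on $\mathcal C$. Divide these rows by $p$, and write $\mathbb E_*$ for expectation given $\mathcal C$. These rows vanish on every column $1\otimes g$, because the law of $(X_1,X_3,X_4)$ is symmetric in taxa 1 and 3.

On a gene tree with split $12|34$, let $t_0$ be the internal length and $t_1,\dots,t_4$ the pendant lengths, all multiplied by $r$. Eigenfunctions $g_i$ with eigenvalues $\ell_i$ satisfy

$$\mathbb E\Big[\prod_ig_i(X_i)\,\Big|\,\text{gene tree},r\Big]=e^{-\sum_i\ell_it_i}\,\langle g_1g_2,S_{t_0}(g_3g_4)\rangle_\pi.\tag{5}$$

On $\mathcal C$, the gene tree has this split, $t_1=t_2$, and $D:=d_{23}-d_{12}=t_0+t_3-t_1\ge0$. The ancestor of 1 and 2 is exchangeable with lineage 3. Consequently,

$$(d_{14},t_3)\text{ and }(d_{34},t_0+t_1)\text{ have the same law given }\mathcal C,\ r\text{ and }t_1.\tag{6}$$

Block I equals 1. Block II is triangular, and its diagonal entries are $\|\psi\|_\pi^2$ times $\mathbb Ee^{-\beta d_{34}}$ and $\mathbb E_*[e^{-2\beta t_1}(1-e^{-\beta D})]$.

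For block III, let $\lambda\ge\beta$ be the eigenvalue of $\chi$. Scale $\psi$ to equal 1 on the support of $\chi$ and $-k$ elsewhere, where $k>0$. Then $\chi\psi=\chi$ and $\psi^2=k+(1-k)\psi$. The first column of the block is $(\mathbb Ee^{-\lambda d_{34}},0,0)^T$. By (5), and then (6), the lower right $2\times2$ matrix has entries

$$\begin{aligned}
a_{11}&=\mathbb E_*\big[e^{-2\lambda t_1}(1-e^{-\lambda D})\big],\\
a_{21}&=\mathbb E_*\big[e^{-(2\lambda+\beta)t_1}(e^{-\beta D}-e^{-\lambda D})\big]\ge0,\\
a_{12}&=\mathbb E_*\big[e^{-\lambda d_{14}-\beta t_1}-e^{-\lambda d_{34}-\beta(t_0+t_1)}\big]\\
&=\mathbb E_*\big[e^{-\lambda d_{34}-\beta t_1}(1-e^{-\beta t_0})\big]\ge0,\\
a_{22}&=\mathbb E_*\big[e^{-\lambda d_{14}-\beta(t_1+t_3)}-e^{-\lambda d_{34}-2\beta t_1}(k+(1-k)e^{-\beta t_0})\big]\\
&=-k\,\mathbb E_*\big[e^{-\lambda d_{34}-2\beta t_1}(1-e^{-\beta t_0})\big].
\end{aligned}$$

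Its determinant is therefore at most $-a_{11}|a_{22}|$.

For block IV, consider a product of two factors $\chi_{\mathsf R}$ and two factors $\chi_{\mathsf Y}$. Since $\chi_{\mathsf R}\chi_{\mathsf Y}=0$, its conditional mean is zero unless the split of the gene tree separates the two pairs. In that case (5) gives $e^{-\sum\ell_it_i}(1-e^{-\beta t_0})\ge0$. The block thus has the form

$$\begin{pmatrix}b_1&b_2\\b_3&-b_4\end{pmatrix},\qquad b_1,b_2,b_3,b_4\ge0.$$

Here $b_1$ is the mean of $\chi_{\mathsf R}(X_1)\chi_{\mathsf R}(X_2)\chi_{\mathsf Y}(X_3)\chi_{\mathsf Y}(X_4)$, and $b_4$ is the mean given $\mathcal C$ of the same product with $\mathsf R$ and $\mathsf Y$ exchanged. The determinant is at most $-b_1b_4$.

It remains to make these bounds uniform. Consider the event that $r\in[r_0,r_1]$, that 1 and 2 coalesce before age $H+1$, and that the other two coalescences occur at ages in $[H+2,H+3]$. Its probability is at least $c$, both unconditionally and given $\mathcal C$. On this event all lengths are bounded above, and $t_0,D\ge r_0$. Every factor in our bounds on the absolute determinants is the mean of a nonnegative quantity that is at least $c$ on this event.

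The rescaled $11\times11$ matrix therefore has bounded entries and a determinant bounded away from zero. Its least singular value is at least $c$. Restoring the factors $p$ proves the lemma. □

The third setting is handled by comparison with a model that has no coalescent. In that model the invalid flattening factors through a diagonal matrix (see Allman et al., 2023, proof of Theorem 3.3). A separate argument is needed when the internal edge is as short as the coalescent waiting times.

**Lemma 0.10.** *If $\eta(Q)$ is small enough, then $\sigma_{11}(B(P))\ge cp$ for every asymmetric tree satisfying (c).*

*Proof.* In this proof the constants $C$ and $K_1$, and those implicit in $O(\cdot)$, depend only on $Q$. Condition (c) implies $\theta_+\le\eta$.

As an unrooted metric tree, the species tree has internal length $f=\tau_2-\tau_1$ and pendant lengths $(l_1,\dots,l_4)=(\tau_1,\tau_1,\tau_2,2\tau_3-\tau_2)$. Let $W$ be the largest excess of a gene tree distance over the corresponding species tree distance. Each of the six excesses is nonnegative and stochastically at most an exponential variable of mean $\theta_+$. For small $\eta$ we thus have $\mathbb E[W^je^{CW}]=O(\theta_+^j)$ for $j=0,1,2$.

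Let the unrooted gene tree have internal length $t_0$ and pendant lengths $t_a$. We have $t_a=\frac12\min_{b,b'}(d_{ab}+d_{ab'}-d_{bb'})$, over pairs of other leaves. Also, $2t_0$ is the difference between the largest and smallest of the three sums in the four-point condition. These formulas give

$$|t_a-l_a|\le W,\qquad|t_0-f|\le W,$$

and $t_0+f\le W$ whenever the gene tree split is not $12|34$.

*Long internal edge.* Obtain $\tilde P$ from $P$ by applying $S_{-l_a}$ in coordinate $a$, for each $a$. This replaces the pendant lengths of every gene tree by the possibly negative numbers $t_a-l_a$. The resulting array is within $O(We^{CW})$ of the array of the tree $12|34$ with internal length $f$ and zero pendant lengths. Here we use that $S_t$ is Lipschitz on $[0,\infty)$ and that the three topologies agree at $t_0=0$. Hence

$$B(\tilde P)=\operatorname{diag}\big(\pi_aS_f(a,b)\big)_{(a,b)}+O(\theta_+).$$

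The diagonal entries are at least a positive constant, depending on $Q$, times $\min(f,1)$. So there is $K_1$ such that, for small $\eta$, we have $\sigma_{16}(B(\tilde P))\ge\theta_+$ whenever $f\ge K_1\theta_+$.

*Short internal edge.* Suppose that $f<K_1\theta_+$. This time define $\tilde P$ by applying $S_{-\tau_2}$ in coordinates 1, 2 and 3, and $S_{-l_4}$ in coordinate 4. This preserves the symmetry in (1). All five modified gene tree lengths are $O(\theta_++W)$.

Let $B'$ be the $12\times12$ submatrix of $B(\tilde P)$ whose row and column indices are pairs of distinct states. Expand it to first order in the five lengths. The constant term and the pendant terms involve only patterns with at least three equal states, and no such pattern occurs in $B'$. Therefore

$$B'=\kappa D_Q+\kappa'D_QJ+O(\theta_+^2).\tag{7}$$

Here $D_Q=\operatorname{diag}(\pi_aQ_{ab})_{a\ne b}$, the matrix $J$ exchanges $(a,b)$ with $(b,a)$, and

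$$\kappa=\mathbb E[t_0\mathbf 1\{\text{split }12|34\}],\qquad\kappa'=\mathbb E[t_0\mathbf 1\{\text{split }14|23\}].$$

By reversibility, $D_Q$ commutes with $J$.

The moment bounds on $W$ also hold given $\mathcal C$. Indeed, the excess for the pair $\{1,2\}$ is then at most $2f$, and the law of each other excess is unchanged. Given $\mathcal C$, expansion (7) therefore reads $\kappa_*D_Q+O(\theta_+^2)$, with $\kappa_*=\mathbb E[t_0\mid\mathcal C]$.

The first coalescence joins 1 and 2 with probability at least $1/6$. When it does, $t_0$ is at least the waiting time to the next coalescence, whose rate is at most $6/\theta_-$. Thus $\kappa\ge\theta_-/36$ and $\kappa_*\ge\theta_-/6$.

Split the rows and columns of $B'$ into symmetric and antisymmetric parts, and divide the antisymmetric rows by $p$. By (1) and (7), the result is within $O(\theta_+^2)$ of a block diagonal matrix with blocks $(\kappa+\kappa')D_Q$ and $\kappa_*D_Q$. Since $\theta_+^2\le\eta\theta_-$, its least singular value is at least $c\theta_-$ when $\eta$ is small. Hence $\sigma_{12}(B(\tilde P))\ge cp\theta_-$.

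In both cases, passing from $\tilde P$ back to $P$ changes singular values by factors bounded in terms of $Q$ and $H$. □

We can now prove Theorem 0.6.

*Proof.* We have already seen that $\gamma\le p$. For (a), Lemma 0.8 shows that each rate contributes a positive semidefinite matrix to $B(P)$. By Lemma 0.7(i), each rate in $[r_0,r_1]$ contributes at least $cpI$. Thus $\sigma_{16}(B(P))\ge cp$. Parts (b) and (c) follow from (a) for symmetric trees, and from Lemmas 0.9 and 0.10 for asymmetric trees. Consistency follows from Corollary 0.5.

For (d), put $y=\tau_3-\tau_2$. We compute an entry of $P$ by passing a function of the lineage states up the species tree. In the population ancestral to 1, 2 and 3, functions of three, two and one lineages evolve by a linear differential equation with constant coefficients. Its matrix is block triangular. The diagonal block for $k$ lineages is the $k$-fold Kronecker sum of $rQ$ minus $k(k-1)\theta^{-1}I$, so all eigenvalues are real. Lineage 4 contributes the factor $S_{ry}$, and the other populations contribute factors independent of $y$.

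There are finitely many rates, so $\det B(P)$ is a finite sum $\sum_jq_j(y)e^{\omega_jy}$ with real polynomials $q_j$ and real exponents $\omega_j$. It is positive at $y=0$, by the proof of (a) with $p_2=0$. A nonzero sum of this form has finitely many real zeros, by repeated use of Rolle's theorem. Away from these zeros $B(P)$ has rank 16, so $\gamma>0$. □

### Comparison of Efficiency

The array $(P+P^{(1b)})/2$ has an invalid flattening of rank at most 10, for $b=3,4$. Together with (1), this gives $2\gamma\le\Delta\le\sqrt2\,p$. Under (a), (b) or (c), both methods therefore have sample complexity of order $p^{-2}\log(1/\epsilon)$, with constants depending on $Q,\mu,H,\theta_\pm$ and $m$. In these settings a short internal edge alone costs SVDQuartets only a constant factor.

The dependence on depth is different. Martyn and Steel (2012) studied the interplay of long and short edges for a single gene tree. The next theorem determines it for both methods on symmetric species trees.

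**Theorem 0.11 (Sample complexity).** *Fix $Q$, a common population size $\theta$, and $h\in(0,1]$, and let $r\equiv1$. Consider a symmetric tree with root age $\tau\ge2h$ whose two internal edges have total length $f\le h$. Let $\xi$ be the 11th largest, counted with multiplicity, of the 16 numbers*

$$e^{-2(\lambda_i+\lambda_j)\tau}\quad(0\le i\le j\le3),\qquad fe^{-2(\lambda_i+\lambda_j)\tau}\quad(0\le i<j\le3).\tag{8}$$

*Then, for $\epsilon\le\epsilon_0$,*

$$N_{\rm SVD}(\epsilon)\asymp\xi^{-2}\log(1/\epsilon),\qquad N_{\rm ML}(\epsilon)\asymp f^{-2}e^{4\lambda_1\tau}\log(1/\epsilon),$$

*where $\epsilon_0>0$ and the implied constants depend only on $Q$, $\theta$ and $h$.*

*Proof.* No coalescence occurs at an age below $\tau-h\ge h$. We may therefore take $m=(\min_{a,b}S_h(a,b))^4$. Also, $p=1-e^{-2f/\theta}\asymp f$. By Corollary 0.5 it suffices to prove that $\gamma\asymp\xi$ and $\Delta\asymp fe^{-2\lambda_1\tau}$.

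Let $\tilde u=S_\tau uS_\tau^T$, with symmetric and antisymmetric parts $\tilde u^+$ and $\tilde u^-$. If $\tilde u^+\ne0$, the quadratic $z\tilde uz^T$ does not vanish identically on the simplex. The law of $z$ depends only on $Q$ and $\theta$, so Lemma 0.7(ii) gives $\mathbb E(z\tilde uz^T)^2\ge c\|\tilde u^+\|^2$. With Lemma 0.7(i) and (4), this yields

$$u^TB(P)u\ge c\big(\|\tilde u^+\|^2+f\|\tilde u\|^2\big).$$

For the reverse inequality we use (1). First, $u^TB(P^0)u=\mathbb E(z\tilde uz^T)^2\le\|\tilde u^+\|^2$. Second, conditioning on the four states at age $\tau-h$ gives

$$u^TB(P^1)u\le\|S_{\tau-h}uS_{\tau-h}^T\|^2=O(\|\tilde u\|^2).$$

Norms on $\mathbb R^{16}$ are equivalent, so

$$u^TB(P)u\asymp\|\tilde u^+\|_{\pi\otimes\pi}^2+f\|\tilde u^-\|_{\pi\otimes\pi}^2.$$

Use the orthonormal basis of $L^2(\pi\otimes\pi)$ obtained by symmetrizing and antisymmetrizing the products $\phi_i\otimes\phi_j$. In this basis the right side is a diagonal form in $u$, with the entries (8). The Courant–Fischer theorem gives $\sigma_{11}(B(P))\asymp\xi$. Since $\sigma_{11}\le\gamma\le\sqrt6\,\sigma_{11}$, we conclude that $\gamma\asymp\xi$.

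The tree is symmetric, so $\Delta=\|P-P^{(13)}\|=p\,\|P^1-(P^1)^{(13)}\|$. Use the coordinates $\mathbb E[\prod_a\phi_{i_a}(X_a)\mid\mathcal C]$ for $P^1$. Those with at most one nonzero index are unchanged by relabeling. The others are $O(e^{-2\lambda_1\tau})$, by conditioning on the states at age $\tau-h$. Hence $\Delta=O(fe^{-2\lambda_1\tau})$. In the other direction,

$$\mathbb Ee^{-\lambda_1d_{12}}-\mathbb Ee^{-\lambda_1d_{23}}\ge p_1e^{-2\lambda_1\tau}\Big(1-\frac1{1+\lambda_1\theta}\Big).$$

The left side is a fixed linear functional of $P-P^{(13)}$, and $p_1\ge p/2$. Thus $\Delta\ge cfe^{-2\lambda_1\tau}$. □

**Corollary 0.12.** *In the setting of Theorem 0.11:*

*(i) Under JC69, normalized so that $\lambda_1=\lambda_2=\lambda_3=4/3$,*

$$\frac{N_{\rm SVD}(\epsilon)}{N_{\rm ML}(\epsilon)}\asymp\max\{1,\ f^2e^{16\tau/3}\}.$$

*(ii) For any $Q$, let $\Lambda$ be the median of $\lambda_3$, $2\lambda_2$ and $\lambda_1+\lambda_3$. For fixed $f$ and fixed $\epsilon\le\epsilon_0$, as $\tau\to\infty$,*

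$$N_{\rm SVD}(\epsilon)\asymp N_{\rm ML}(\epsilon)^{\Lambda/\lambda_1},\qquad\text{and}\qquad\Lambda/\lambda_1\ge2.$$

*Proof.* (i) Put $x=e^{-8\tau/3}$. The list (8) contains 1 once, $x$ three times, $x^2$ six times, $fx$ three times and $fx^2$ three times. Hence $\xi=\min(x^2,fx)$.

(ii) For fixed $f$, we have $\xi\asymp e^{-2\Lambda'\tau}$, where $\Lambda'$ is the 11th smallest of the 16 sums $\lambda_i+\lambda_j$ over ordered pairs. If $\lambda_3>2\lambda_2$, exactly nine sums are below $\lambda_3$, and $\Lambda'=\lambda_3$. Otherwise, the ten sums with a zero index or with $(i,j)\in\{(1,1),(1,2),(2,1)\}$ come first, and $\Lambda'=\min(2\lambda_2,\lambda_1+\lambda_3)$. In both cases $\Lambda'=\Lambda$. Two of the three numbers defining $\Lambda$ are at least $2\lambda_1$, so their median is too. □

The exponent in (ii) equals 2 under JC69. Under K80 with transition/transversion rate ratio $k\ge1$, it equals $(k+3)/2$.

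## Multilocus Data

We now take $N$ independent loci from $M$ species. Locus $i$ has a fixed number $n_i\ge1$ of sites, each with the marginal distribution given by our model. Sites within a locus may be dependent in any way, and in particular may share a gene tree.

Let $Z_i$ be the vector of pattern frequencies at locus $i$, and apply SVDQuartets to $\sum_iw_iZ_i$. The weights $w_i=1/N$ recommended by Wascher and Kubatko (2018) give $N_w=N$. Pooling all sites gives $N_w=(\sum_in_i)^2/\sum_in_i^2$. We assume that the assembly step returns a tree whenever that tree displays all the estimated quartets.

**Theorem 0.13 (Larger trees).** *Suppose that the species tree has $M\ge4$ leaves, root age at most $H$, and internal edges of length at least $f$. Assume condition (b) or (c) of Theorem 0.6. Then SVDQuartets fails to return the unrooted species tree with probability at most*

$$\binom M4\exp(1-cN_wf^2),$$

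*where $c>0$ depends only on $Q,\mu,H,\theta_-,\theta_+$. In particular, the error probability is at most $\epsilon$ once $N_w\ge Cf^{-2}\log(M/\epsilon)$, for a constant $C$ with the same dependence.*

*Proof.* Every four species determine a four-taxon instance of the model. Some edge of the species tree is ancestral to exactly two of them, so $p\ge1-e^{-2f/\theta_+}$. As $f\le H$, Theorem 0.6 gives $\gamma\ge c'f$ for every quartet, with one constant $c'>0$. An error on a quartet requires its frequencies to deviate from their mean by at least $\gamma/2$. Apply Lemma 0.1 and sum over quartets. □

This is the order obtained by Dasarathy et al. (2015) for a distance method under JC69. The exponent of $f$ cannot be improved when each locus has one site. To see this, apply the lower bound of Theorem 0.2 to four-taxon trees with pendant edges bounded below, using $\Delta\le\sqrt2\,p$.

## Discussion

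The quantity $\gamma$ decides whether SVDQuartets is consistent. When pattern probabilities are bounded below, it also decides how many independent sites the method needs, up to a constant factor. In the three settings of Theorem 0.6 it is positive at every choice of branch lengths, and on trees of bounded depth it is proportional to $p$, within constant factors.

Our results reconcile the two views on efficiency described in the introduction. In those settings, at bounded depth and with pattern probabilities bounded below, SVDQuartets is within a constant factor of ML, as Wascher and Kubatko (2018) argued. On deep symmetric trees the factor is unbounded, which supports Shi and Yang (2018). For example, fix $f$ in Theorem 0.11 and take $N=\lceil e^{6\lambda_1\tau}\rceil$. As $\tau\to\infty$, the error probability of ML tends to zero, while that of SVDQuartets stays bounded away from zero. The reason is visible in (8). Pairwise correlations suffice for ML, but they account for only seven singular values of an invalid flattening, and the SVD score ignores the largest ten.

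We have not proved consistency at every GTR parameter value. For asymmetric quartets outside conditions (b) and (c), we do not know whether the finite exceptional set in Theorem 0.6(d) is always empty. The constant in Lemma 0.4 comes from a compactness argument and is not explicit. The lower bounds concern independent sites, and all our results assume a molecular clock and data that retain the constant sites.
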